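\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\qep}{QEP}
\DeclareMathOperator{\qvi}{QVI}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\reach}{Reach}

\title{When coerciveness on the feasible set is enough: quasi-equilibrium problems with linear and jointly convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

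\begin{document}
\maketitle

\begin{abstract}
Existence theorems for quasi-equilibrium problems on unbounded sets usually ask that all values of the constraint map meet one fixed ball. We determine what should replace this hypothesis for two classes of constraint maps in $\R^n$ with non-empty values and a non-empty feasible set.

For linear constraints, we prove that the only possible obstruction is a \emph{runaway ray}, that is, a half-line of infeasible points which meets the constraint set of each of its points. If there is none, every problem which satisfies the usual convexity and semi-continuity assumptions and is coercive on the feasible set has a solution. If some Slater point can be reached from every feasible point, the absence of a runaway ray reachable from it is necessary and sufficient.

For lower semi-continuous constraint maps with closed convex graph and bounded feasible set, we give a necessary and sufficient condition with no reachability assumption. On a domain without lines, it says that some non-empty compact convex set is invariant. In both characterisations, failure already occurs for a smooth and strongly convex quasi-optimisation problem.
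\end{abstract}

\section{Introduction}
Given a function $f:\R^n\times\R^n\to\R$ and a set $C\subset\R^n$, the \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for a point $x\in C$ with $f(x,y)\geq0$ for every $y\in C$. When $C$ is unbounded one adds a coerciveness condition. The one of Bianchi and Pini \cite{BP} says that each distant point can be exchanged, at no loss, for a point of smaller norm.

In a \emph{quasi-equilibrium problem} the constraint set is given by a set-valued map $K:C\tos C$, and one looks for
\begin{align}\label{QEP}
x\in K(x)\mbox{ such that }f(x,y)\geq0\mbox{ for all }y\in K(x).
\end{align}
The fixed points of $K$ are called \emph{feasible}. Only they can be solutions, so it is natural to hope that coerciveness is needed only there.

Cotrina, Hantoute and Svensson \cite{CHS}, building on Aussel and Sultana \cite{AS}, took a step in this direction. Their uniform coerciveness condition has two parts. The part which involves $f$ is imposed only on the sets $K(z)$ with $z$ feasible. The other part is global. It asks for a ball $B_\rho$ such that
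\begin{align}\label{ball}
K(w)\cap B_\rho\neq\emptyset\quad\mbox{for all }w\in C.
\end{align}
Hypotheses of this kind also appear in \cite{TZ,SV} and \cite[Section 2.8]{FP}; see \cite{CG} for a related coerciveness condition. They exclude constraints as simple as $y_1+x_2/2\geq1$ on $\R^2$. They can be avoided for games with shared constraints \cite{Rosen,CC}, or when $K$ moves slowly compared with the condition number of the problem \cite{NS}. But they cannot just be omitted. For instance, let
\begin{align}\label{ex1}
C=[0,+\infty[,\qquad K(x)=[\max\{0,2x-1\},\,2x+1].
\end{align}
The feasible set is $[0,1]$, and yet \eqref{QEP} has no solution for $f(x,y)=(y-2)^2-(x-2)^2$.

This raises the question of which constraint maps make coerciveness on the feasible set sufficient. We study it for maps with non-empty values and convex graph. In a game, this means that the constraints of each player are convex in all the variables together; they need not be shared. Assuming that a feasible point exists, we prove the following.
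\begin{itemize}
\item For linear constraints, \eqref{ball} can be replaced by the absence of a \emph{runaway ray}, which is a half-line $\Lambda$ of infeasible points with $K(x)\cap\Lambda\neq\emptyset$ for all $x\in\Lambda$ (Theorem \ref{existence}). In \eqref{ex1}, $[2,+\infty[$ is such a ray. Thus, in any dimension, a failure of existence forces a one-dimensional obstruction. Both \eqref{ball} and shared constraints rule out runaway rays.
\item For linear constraints with a Slater point that can be reached from every feasible point by finitely many moves $x\mapsto y\in K(x)$, the absence of a runaway ray reachable from that point is necessary and sufficient (Theorem \ref{exact}).
\item For lower semi-continuous maps with closed convex graph and bounded feasible set, we give a necessary and sufficient condition with no further assumption (Theorem \ref{bounded}). If $C$ contains no line, all problems are solvable exactly when $K$ maps some non-empty compact convex set into itself. For these constraints this is a converse to the compact existence theory that goes back to Debreu \cite{Debreu}.
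\end{itemize}
In the last two results it is enough to test smooth, strongly convex quasi-optimisation problems. Hence a constraint map of these classes which works for all such problems works for all coercive ones, monotone or not. The theorems of \cite{CHS} allow more general constraint maps, but give only sufficient conditions. We are not aware of an earlier characterisation for these classes.

Several tools are borrowed. We pass to a selection without fixed points as in \cite{Cubiotti,CHS}, and we use Schaefer's alternative \cite{Schaefer} and Hoffman's error bound \cite{Hoffman}. Eigenvectors and reachable sets of maps with convex graph are familiar from the controllability theory of convex processes \cite{AFO}. Our counterexamples are built from value functions of control problems, as in converse Lyapunov theorems \cite{Sontag}.

Section \ref{preliminaries} collects notation and auxiliary facts. Section \ref{main} contains the three theorems. In Section \ref{applications} we apply them to quasi-variational inequalities and to generalized Nash games.

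\section{Preliminaries and basic results}\label{preliminaries}
For $S\subset\R^n$, we write $\co(S)$, $\aff(S)$, $\ri(S)$ and $\overline S$ for its convex hull, affine hull, relative interior and closure. The norm is Euclidean, and $B_\rho$ is the open ball of radius $\rho$ about the origin. The recession cone of a non-empty closed convex set $S$ is denoted by $S^\infty$. It equals $\{0\}$ exactly when $S$ is bounded. We refer to \cite{Rock} for convex analysis.

Throughout the paper, $C\subset\R^n$ is closed and convex, and $K:C\tos C$ satisfies the following standing assumption.
\begin{itemize}
\item[(K)] The map $K$ is lower semi-continuous with non-empty values, its graph $G$ is closed and convex, and the feasible set $X:=\fix(K)$ is non-empty.
\end{itemize}
Then $X$ is closed and convex, and $X^\infty=\{u:(u,u)\in G^\infty\}$.

We call $K$ \emph{linear} if $G$ is a polyhedron. In that case we write
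\begin{align}\label{rows}
G=\{(x,y):~\ip{q_i}{x}+\ip{b_i}{y-x}\leq c_i,~i=1,\dots,m\},
\end{align}
so that $X=\{x:\ip{q_i}{x}\leq c_i,~i=1,\dots,m\}$. The cones $G^\infty$ and $X^\infty$ are obtained by replacing each $c_i$ by $0$.

We need two classical theorems.
\begin{theorem}[Theorem 3.1$'''$ in \cite{Michael}]\label{michael}
A lower semi-continuous map from a metric space to the non-empty convex subsets of $\R^n$ has a continuous selection.
\end{theorem}
We shall combine it with an elementary fact (see Lemma 2.4 in \cite{CHS}). If a lower semi-continuous map is replaced, on a closed set, by a smaller lower semi-continuous map, then the result is lower semi-continuous.

\begin{theorem}[Hoffman \cite{Hoffman}]\label{hoffman}
Given vectors $a_1,\dots,a_m$, there is a constant $H$ such that every non-empty polyhedron $S=\{x:\ip{a_i}{x}\leq c_i,~i=1,\dots,m\}$ satisfies
\[
\dist(x,S)\leq H\max_i\,(\ip{a_i}{x}-c_i)_+\quad\mbox{for all }x.
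\]
\end{theorem}
In particular, for a linear $K$ there is $\kappa\geq0$ with
\begin{align}\label{lip}
\dist(y,K(x))\leq\kappa\|x-x'\|\quad\mbox{for all }x,x'\in C,~y\in K(x'),
\end{align}
so lower semi-continuity is automatic in this case.

A \emph{path} is a finite or infinite sequence $(x_j)$ with $x_{j+1}\in K(x_j)$. We denote by $K^j(x)$ the set of endpoints of the paths with $j$ steps which start at $x$, and we put $\reach(x):=\bigcup_{j\geq0}K^j(x)$. A set \emph{can be reached} from $x$ if it meets $\reach(x)$. A set $D\subset C$ is \emph{invariant} if $K(D)\subset D$. Convex combinations of paths are paths, so each $K^j$ has convex graph.

\begin{lemma}\label{reach}
Let $x_0\in X$. Then $\reach(x_0)$ and its closure are convex and invariant. If moreover $x_0\in\ri(K(x_0))$, then $x_0\in\ri(\reach(x_0))$ and $C\cap\aff(\reach(x_0))$ is invariant.
\end{lemma}
\begin{proof}
Since $x_0\in K(x_0)$, the convex sets $K^j(x_0)$ increase with $j$. So their union is convex. It is clearly invariant, and so is its closure, by lower semi-continuity.

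Let $x_0\in\ri(K(x_0))$, and suppose that $x_0\in\ri(K^j(x_0))$. By \cite[Theorem 6.8]{Rock}, $(x_0,x_0)$ lies in the relative interior of $\{(x,y):x\in K^j(x_0),~y\in K(x)\}$. Projecting on the second factor gives $x_0\in\ri(K^{j+1}(x_0))$. The affine hulls of the sets $K^j(x_0)$ are eventually constant, so $x_0\in\ri(\reach(x_0))$.

Finally, let $x\in C\cap\aff(\reach(x_0))$ and $y\in K(x)$. For small $t>0$ the point $x_0+t(x-x_0)$ lies in $\reach(x_0)$. Hence so does its successor $x_0+t(y-x_0)$, and $y\in\aff(\reach(x_0))$.
\end{proof}

We end with a standard smoothing. Given affine functions $\ell_1,\dots,\ell_h$ and $t>0$, put
\begin{align}\label{soft}
\Phi:=\max_l\ell_l,\qquad \Phi_t:=\frac1t\log\sum_l e^{t\ell_l}.
\end{align}
Then $\Phi_t$ is convex and smooth (that is, of class $C^\infty$), and $\Phi\leq\Phi_t\leq\Phi+(\log h)/t$. Its gradient at $x$ is a convex combination of the vectors $\nabla\ell_l$, in which $\nabla \ell_l$ has weight at most $e^{-t(\Phi(x)-\ell_l(x))}$.

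\section{Main results}\label{main}
We denote the solution set of \eqref{QEP} by $\qep(f,K)$. Our regularity assumptions on $f$ are modelled on the second case of Theorem 3.1 in \cite{CHS}.

\begin{definition}
A function $f:\R^n\times\R^n\to\R$ is \emph{admissible} if $f(x,x)=0$ for all $x\in X$, the map $R(x):=\{y\in K(x):f(x,y)<0\}$ is lower semi-continuous on $X$, and
\begin{align}\label{impl}
f(x,y)\leq0\mbox{ and }f(x,z)<0\quad\Rightarrow\quad f(x,ty+(1-t)z)<0
\end{align}
for all $x\in X$, $y,z\in\R^n$ and $t\in]0,1[$. It is \emph{coercive on $X$} if at least one of the following holds:
\begin{enumerate}
\item[(C1)] there are $r>0$ and a convex function $\psi:\R^n\to\R$ with bounded sub-level sets such that each $x\in X$ with $\|x\|\geq r$ admits $y\in K(x)$ with $\psi(y)<\psi(x)$ and $f(x,y)\leq0$;
\item[(C2)] for each $\rho>0$ there is $r>0$ such that $f(x,y)\leq0$ whenever $x\in X$, $\|x\|\geq r$ and $\|y\|\leq\rho$.
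\end{enumerate}
\end{definition}

By \eqref{impl}, the sets $R(x)$ are convex. An upper semi-continuous $f$ which vanishes on the diagonal and is convex, or only semi-strictly quasi-convex, in its second argument is admissible.

Condition (C1) with $\psi=\|\cdot\|$ is the inequality of \cite{BP,CHS}, tested only at the feasible point itself. Both (C1) and (C2) hold trivially when $X$ is bounded.

For $\varphi:\R^n\to\R$ we put $f_\varphi(x,y):=\varphi(y)-\varphi(x)$. Then \eqref{QEP} is the \emph{quasi-optimisation problem} of finding a point $x$ which minimises $\varphi$ on $K(x)$. If $\varphi$ is strongly convex, $f_\varphi$ is admissible and satisfies (C2).

\begin{definition}
A \emph{runaway ray} of $K$ is a closed half-line $\Lambda\subset C\setminus X$ such that $K(x)\cap\Lambda\neq\emptyset$ for all $x\in\Lambda$.
\end{definition}

For linear constraints, runaway rays are detected by paths in geometric or arithmetic progression.

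\begin{proposition}\label{test}
Let $K$ be linear, with graph \eqref{rows}. It has no runaway ray if and only if the following two conditions hold:
\begin{enumerate}
\item[(R1)] if $(u,\lambda u)\in G^\infty$ and $\lambda>1$, then $u\in X^\infty$;
\item[(R2)] if $(z,z+d)\in G$, $d\in X^\infty$ and $\ip{q_i}{d}=0$, then $\ip{q_i}{z}\leq c_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that (R1) fails, and take $x_0\in X$. Then $x_0+\lambda\tau u\in K(x_0+\tau u)$ for all $\tau\geq0$, and $\ip{q_i}{u}>0$ for some $i$. So $\{x_0+\tau u:\tau\geq\tau_0\}$ is a runaway ray for large $\tau_0$.

Suppose that (R2) fails. Then $z\notin X$, so $d\neq0$. Since $(d,d)\in G^\infty$, we have $z+(\tau+1)d\in K(z+\tau d)$ for all $\tau\geq0$. All these points violate the $i$-th inequality of $X$, so $z+\R_+d$ is a runaway ray.

Conversely, let $z+\R_+e$ be a runaway ray, and put
\[
\mu(\tau):=\min\{\tau'\geq0:~z+\tau'e\in K(z+\tau e)\},\qquad\tau\geq0.
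\]
This function is finite, convex and polyhedral, hence continuous. It has no fixed point, so $\mu(\tau)>\tau$ for all $\tau$. For large $\tau$ we therefore have $\mu(\tau)=\lambda\tau+\beta$, where
\begin{align}\label{eigen}
\lambda\geq1\quad\mbox{and}\quad(e,\lambda e)\in G^\infty.
\end{align}
Assume (R1) and (R2). Then $(e,e)\in G^\infty$, so $\mu(\tau+1)\leq\mu(\tau)+1$. Hence $\lambda=1$ and $\beta>0$. We apply (R2) to the point $z+\tau e$, with $\tau$ large, and to $d=\beta e$. For each $i$ we find that either $\ip{q_i}{e}<0$, or $\ip{q_i}{e}=0$ and $\ip{q_i}{z}\leq c_i$. So the distant points of the ray are feasible, a contradiction.
\end{proof}

\begin{remark}
Condition (R2) amounts to $m$ linear programs. Condition (R1) amounts to $m$ linear programs depending on the scalar parameter $\lambda$.
\end{remark}

The next proposition is the core of the existence proof. It says that a selection on $X$ without fixed points must point outwards at some distant feasible points.

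\begin{proposition}\label{outward}
Let $K$ be linear and without runaway rays. Let $\sigma:X\to\R^n$ be continuous, with $\sigma(x)\in K(x)\setminus\{x\}$ for all $x\in X$. Then there are $\rho>0$ and points $x\in X$ of arbitrarily large norm such that $x\in\,]w,\sigma(x)[$ for some $w\in\overline B_\rho$.
\end{proposition}
\begin{proof}
After a translation, which only changes $\rho$, we may assume that $0\in X$. Then $c_i\geq0$ for all $i$. Let $\pi$ be the projection onto $X$, let $\delta(x):=\dist(x,X)$, and put
\[
\tilde\sigma(x):=x+\frac{\sigma(x)-x}{1+\|\sigma(x)-x\|}\in K(x)\setminus\{x\},\qquad x\in X.
\]
For $x\in C$, let $s(x)$ be the projection of $\tilde\sigma(\pi x)$ onto $K(x)$. Since $K$ is closed and lower semi-continuous with convex values, $s$ is continuous. It is a selection of $K$ which agrees with $\tilde\sigma$ on $X$, so it has no fixed point. By \eqref{lip},
\begin{align}\label{error}
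s(x)-x=\tilde\sigma(\pi x)-\pi x+E(x),\qquad\|E(x)\|\leq(\kappa+1)\delta(x).
\end{align}
For each integer $k\geq1$, compose $s$ with the radial retraction onto $\overline B_k$, and apply Brouwer's theorem on $C\cap\overline B_k$. We obtain $x_k\in C$ and $\varepsilon_k>0$ with
\[
\|x_k\|=k\quad\mbox{and}\quad s(x_k)=(1+\varepsilon_k)x_k.
\]

We first show that $\varepsilon_k\to0$. By \eqref{error},
\begin{align}\label{eps}
k\varepsilon_k\leq1+(\kappa+1)\delta(x_k).
\end{align}
As $\delta(x_k)\leq k$, the sequence $(\varepsilon_k)$ is bounded. Suppose that $\varepsilon_k\to\varepsilon>0$ and $x_k/k\to u$ along a subsequence. Then $(u,(1+\varepsilon)u)\in G^\infty$, and (R1) gives $ku\in X$. Thus $\delta(x_k)/k\leq\|x_k/k-u\|\to0$, which contradicts \eqref{eps}.

Next we show that there is a constant $N>0$ such that
\begin{align}\label{near}
\delta(x_k)\leq N\varepsilon_k\quad\mbox{for all large }k.
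\end{align}
For each $i$, consider the polyhedron
\[
\Pi_i:=\{(z,d):~(z,z+d)\in G,~\ip{q_i}{d}\geq0,~\ip{q_l}{d}\leq0\mbox{ for all }l\}.
\]
It contains the origin, and $\ip{q_i}{z}\leq c_i$ on it by (R2). Suppose that $x_k\notin X$, and let $i$ be an index at which $v_k:=\max_l(\ip{q_l}{x_k}-c_l)>0$ is attained. The pair $(x_k,\varepsilon_kx_k)$ satisfies the first two conditions defining $\Pi_i$. It violates the others by at most $\varepsilon_k(\bar c+v_k)$, where $\bar c:=\max_l c_l$. By Theorem \ref{hoffman} there is a constant $H$, independent of $k$, such that
\[
v_k\leq\|q_i\|\dist\big((x_k,\varepsilon_kx_k),\Pi_i\big)\leq H\varepsilon_k(\bar c+v_k).
\]
Once $H\varepsilon_k\leq1/2$, this gives $v_k\leq2H\bar c\,\varepsilon_k$. Theorem \ref{hoffman}, now applied to $X$, yields \eqref{near}.

Finally, put $x_k':=\pi x_k$ and $w_k:=x_k'-x_k+E(x_k)/\varepsilon_k$. For large $k$ we have $\varepsilon_k\leq 1$, so $\|x_k'\|\geq k-N$ and $\|w_k\|\leq(\kappa+2)N=:\rho$. Equation \eqref{error} reads
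\[
\tilde\sigma(x_k')-x_k'=\varepsilon_k(x_k'-w_k).
\]
So $\sigma(x_k')-x_k'$ is a positive multiple of $x_k'-w_k$, that is, $x_k'\in\,]w_k,\sigma(x_k')[$.
\end{proof}

We can now prove existence without \eqref{ball}.

\begin{theorem}\label{existence}
Let $K$ be linear and satisfy (K). If $K$ has no runaway ray, then $\qep(f,K)$ is non-empty for every admissible $f$ which is coercive on $X$.
\end{theorem}
\begin{proof}
Suppose that there is no solution. Then $R(x)$ is non-empty and convex for every $x\in X$, and $x\notin R(x)$.

Assume (C2), and let $\sigma$ be a continuous selection of $R$, given by Theorem \ref{michael}. By Proposition \ref{outward} and (C2), there are $x\in X$ and $w$ with $x\in\,]w,\sigma(x)[$ and $f(x,w)\leq0$. Then \eqref{impl} gives $f(x,x)<0$, a contradiction.

Assume (C1). For $x\in X$ with $\|x\|\geq r$, put
\[
R'(x):=\{y\in R(x):\psi(y)<\psi(x)\}.
\]
This set is convex. It is non-empty, because by \eqref{impl} it contains $ty+(1-t)z$ for $t<1$ close to $1$, where $y$ comes from (C1) and $z\in R(x)$. The map $R'$ is lower semi-continuous, being the intersection of $R$ with a map with open graph. Hence $R$ has a continuous selection $\sigma$ with $\psi(\sigma(x))<\psi(x)$ whenever $\|x\|\geq r$. By Proposition \ref{outward} there are $x\in X$ and $w\in\overline B_\rho$ with $x\in\,]w,\sigma(x)[$, and with $\|x\|\geq r$ so large that $\psi(w)<\psi(x)$. This contradicts the convexity of $\psi$.
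\end{proof}

\begin{remark}
Two comments on the hypotheses are in order.
\begin{enumerate}
\item Condition \eqref{ball} excludes runaway rays. Indeed, let $z+\R_+e\subset C$ and $z+\beta e\in K(z)$ with $\beta\geq0$. From \eqref{ball} we get $(e,0)\in G^\infty$, and so $z+\beta e$ is feasible.
\item Linearity cannot be weakened to convexity of the graph. Let
\[
C=\{x\in\R^2_+:x_1\leq1+2\sqrt{x_2}\},\qquad K(x)=\{y\in C:y_2\geq x_2+x_1-\sqrt{x_2}\}.
\]
Then (K) holds and $X=\{x\in C:x_1\leq\sqrt{x_2}\}$. Every half-line in $C$ is vertical and meets $X$. But $\qep(f_\varphi,K)$ is empty for $\varphi(x)=(x_1-x_2-2)^2+x_2^2$, because at each feasible point a small increase of $x_1$ is allowed and lowers $\varphi$.
\end{enumerate}
\end{remark}

We turn to the converse.

\begin{proposition}\label{failure}
Let $K$ be linear, and assume that some runaway ray can be reached from every feasible point. Then there is a smooth and strongly convex $\varphi:\R^n\to\R$ with $\qep(f_\varphi,K)=\emptyset$.
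\end{proposition}
\begin{proof}
Let $\Lambda=z+\R_+e$ be the ray. Take $\lambda$ as in \eqref{eigen}, and $\beta\geq0$ with $z+\beta e\in K(z)$.

\emph{Step 1: a polyhedral function which can be decreased at every feasible point.}
Write $X^\infty=\{Us:s\geq0\}$ for a matrix $U$, and let $|s|$ denote the sum of the coordinates of $s$. Consider the polyhedron
\[
S:=\{(\tau,s):~\tau\geq0,~s\geq0,~z+\tau e+Us\in X\},
\]
which may be empty. Each vertex of $S$ has $s\neq0$, because $\Lambda\cap X=\emptyset$.

Choose a finite set $V\subset X$ with $X=\co(V)+X^\infty$ which contains $z+\tau e+Us$ for every vertex $(\tau,s)$ of $S$. For each $v\in V$, choose a path $v=p_{v,0},p_{v,1},\dots,p_{v,N}$ ending in $\Lambda$. The length $N$ can be taken independent of $v$, since a path can be continued inside $\Lambda$. Then fix $M>0$ such that $M|s|>N$ for every vertex $(\tau,s)$ of $S$.

Let $W(x)$ be the minimum of the cost
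\[
\sum_{v\in V,\,j<N}(N-j)\alpha_{v,j}+M|s|
\]
over all representations
\begin{align}\label{rep}
x=\sum_{v\in V,\,j<N}\alpha_{v,j}p_{v,j}+\alpha z+\tau e+Us
\end{align}
with non-negative coefficients and $\sum\alpha_{v,j}+\alpha=1$. We put $W(x)=+\infty$ if there is no such representation. As the value function of a linear program, $W$ is convex and polyhedral. It is non-negative, and finite on $X$.

Let $x\in X$, and take an optimal representation \eqref{rep}. We claim that $\alpha<1$. Otherwise $(\tau,s)\in S$ and $W(x)=M|s|$. Since $S$ lies in an orthant, we can write
\[
(\tau,s)=\sum_k\theta_k(\tau^k,s^k)+(\tau',s'),
\]
where the sum is a convex combination of vertices and $(\tau',s')\geq0$. Then $x=\sum_k\theta_kv^k+\tau'e+Us'$ with $v^k\in V$. This representation costs $N+M|s'|<M|s|$, a contradiction.

Now consider the point
\[
y:=\sum_{v\in V,\,j<N}\alpha_{v,j}p_{v,j+1}+\alpha(z+\beta e)+\lambda\tau e+Us.
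\]
The pair $(x,y)$ is a convex combination of points of $G$ plus an element of $G^\infty$, so $y\in K(x)$. As each $p_{v,N}$ lies in $z+\R_+e$, the formula for $y$ gives a representation of cost $W(x)-(1-\alpha)$. Hence $W(y)<W(x)$.

On its domain, $W$ coincides with a maximum $\Phi$ of finitely many affine functions $\ell_l$. We include the zero function among them, so that $\Phi\geq0$ on $\R^n$. Thus every $x\in X$ admits $y\in K(x)$ with $\Phi(y)<\Phi(x)$.

\emph{Step 2: the rate of decrease is uniform.}
For $x\in X$ and $\eta\geq0$, put
\[
I(x):=\{i:\ip{q_i}{x}=c_i\},\qquad J_\eta(x):=\{l:\ell_l(x)\geq\Phi(x)-\eta\}.
\]
With $y$ as above, the unit vector $d=(y-x)/\|y-x\|$ satisfies $\ip{b_i}{d}\leq0$ for $i\in I(x)$, and $\ip{\nabla\ell_l}{d}<0$ for $l\in J_0(x)$. There are finitely many pairs $(I(x),J_0(x))$. We fix one such vector for each pair, and then $\delta>0$ such that all the corresponding products $\ip{\nabla\ell_l}{d}$ are at most $-3\delta$.

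For index sets $I$ and $J\neq\emptyset$, the function $\max_{l\in J}(\Phi-\ell_l)$ is convex, polyhedral and non-negative. So it attains its minimum on the polyhedron $\{x\in X:I\subset I(x)\}$, when this is non-empty. Let $\eta>0$ be smaller than all the positive minima which arise in this way. Then each $x\in X$ admits $x'\in X$ with $I(x)\subset I(x')$ and $J_\eta(x)\subset J_0(x')$. Consequently, for each $x\in X$ there is a unit vector $d$ such that
\[
x+\theta d\in K(x)\mbox{ for small }\theta>0,\qquad\ip{\nabla\ell_l}{d}\leq-3\delta\mbox{ for all }l\in J_\eta(x).
\]

\emph{Step 3: smoothing.}
Let $\Phi_t$ be given by \eqref{soft}. In $\nabla\Phi_t(x)$, each index outside $J_\eta(x)$ has weight at most $e^{-t\eta}$. So we can fix $t$, independent of $x$, such that $\ip{\nabla\Phi_t(x)}{d}\leq-2\delta$ for all $x$ and $d$ as in Step 2. Put
\[
\chi(x):=\Phi_t(x)+\delta\sqrt{1+\|x\|^2},\qquad\varphi(x):=\chi(x)^2+\delta^2\|x\|^2.
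\]
The function $\chi$ is convex and $\chi(x)>\delta\|x\|$, so $\varphi$ is smooth and strongly convex. For $x$ and $d$ as before we have $\ip{\nabla\chi(x)}{d}\leq-\delta$, and therefore
\[
\ip{\nabla\varphi(x)}{d}\leq-2\delta\chi(x)+2\delta^2\|x\|<0.
\]
Hence no $x\in X$ minimises $\varphi$ on $K(x)$.
\end{proof}

\begin{definition}
A \emph{Slater point} is a point $x_0\in C$ with $x_0\in\ri(K(x_0))$. The map $K$ is \emph{irreducible at $x_0$} if $x_0$ is a Slater point which can be reached from every feasible point.
\end{definition}

\begin{theorem}\label{exact}
Let $K$ be linear, satisfy (K), and be irreducible at $x_0$. The following are equivalent:
\begin{enumerate}
\item $\qep(f,K)\neq\emptyset$ for every admissible $f$ which is coercive on $X$;
\item $\qep(f_\varphi,K)\neq\emptyset$ for every smooth and strongly convex $\varphi$;
\item no runaway ray can be reached from $x_0$;
\item no runaway ray is contained in $\aff(\reach(x_0))$.
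\end{enumerate}
In particular, if $K(x_0)$ has non-empty interior, they hold if and only if (R1) and (R2) do.
\end{theorem}
\begin{proof}
It is clear that 1 implies 2, and 2 implies 3 by Proposition \ref{failure}.

By Lemma \ref{reach}, the polyhedron $D:=C\cap\aff(\reach(x_0))$ is invariant. The restriction $K_D:D\tos D$ of $K$ is linear and satisfies (K), with feasible set $X\cap D$. If $f$ is admissible and coercive for $K$, it is so for $K_D$, and $\qep(f,K_D)\subset\qep(f,K)$. So 4 implies 1 by Theorem \ref{existence}.

It remains to show that 3 implies 4. We may assume that $x_0=0$. By Lemma \ref{reach}, $\reach(0)$ is a neighbourhood of $0$ in its linear span. Suppose that 4 fails. Then (R1) or (R2) fails for $K_D$, whose graph we describe as in \eqref{rows}.

Let (R1) fail for $u$ and $\lambda$. For small $\varepsilon>0$ we have $\varepsilon u\in\reach(0)$. The path $(\varepsilon\lambda^ju)_j$ enters the runaway ray $\{\tau u:\tau\geq\tau_0\}$ found in Proposition \ref{test}. So 3 fails.

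Let (R2) fail for $z$, $d$ and $i$. Choose $\varepsilon\in]0,1[$ and $j\geq1$ with $\varepsilon z\in K^j(0)$. The graph of $K^j$ is convex, contains $(0,\varepsilon z)$ and $(z,z+jd)$, and is stable under the addition of $(\tau d,\tau d)$ for $\tau\geq0$. Hence
\[
\big(\theta+(1-\theta)\varepsilon\big)z+(\tau+\theta j)d\in K^j(\theta z+\tau d)\quad\mbox{for all }\theta\in[0,1],~\tau\geq0.
\]
Iterating from $\theta=\tau=0$, we see that the half-line $\theta z+\R_+d$ can be reached from $0$ for $\theta=1-(1-\varepsilon)^k$ and every $k$. Each of its points $x$ satisfies $x+\theta d\in K(x)$. For large $k$ we have $\theta\ip{q_i}{z}>c_i$, and then it is a runaway ray. So 3 fails again.

The last assertion follows from Proposition \ref{test}.
\end{proof}

When the feasible set is bounded we need neither linearity nor irreducibility. Let $L:=C^\infty\cap(-C^\infty)$ be the lineality space of $C$.

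\begin{theorem}\label{bounded}
Let $K$ satisfy (K), and assume that $X$ is bounded. The following are equivalent:
\begin{enumerate}
\item $\qep(f,K)\neq\emptyset$ for every admissible $f$;
\item $\qep(f_\varphi,K)\neq\emptyset$ for every smooth and strongly convex $\varphi$;
\item $K$ has compact values, and $D+L$ is invariant for some non-empty compact convex set $D\subset C$.
\end{enumerate}
If $C$ contains no line, they hold if and only if some non-empty compact convex subset of $C$ is invariant.
\end{theorem}
\begin{proof}
All values of $K$ have the same recession cone $\{u:(0,u)\in G^\infty\}$. So the last assertion follows from the equivalence. It is clear that 1 implies 2.

If this cone contains some $u\neq0$, then $x+u\in K(x)$ for all $x\in X$. In that case 2 fails for $\varphi(x)=\varepsilon\|x\|^2-\ip{u}{x}$ with $\varepsilon>0$ small, and all three statements are false. From now on we assume that the cone is $\{0\}$. Then $K$ has compact values and maps bounded sets to bounded sets.

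\emph{Step 1: factoring out the lines.}
By \cite[Theorem 9.1]{Rock}, the projection of $G^\infty$ on the first factor is $C^\infty$. Given $l\in L$, take $(l,v)$ and $(-l,v')$ in $G^\infty$. Adding them gives $v'=-v$. So $v$ is unique and belongs to $L$, and $Ml:=v$ defines a linear map $M:L\to L$ with
\[
K(x+l)=K(x)+Ml\quad\mbox{for all }x\in C,~l\in L.
\]
Since $X^\infty=\{0\}$, the map $I-M$ is invertible on $L$.

Let $P$ and $Q$ be the orthogonal projections onto $L^\perp$ and $L$. The set $C_0:=C\cap L^\perp=P(C)$ contains no line. Define $K_0:C_0\tos C_0$ by $K_0(x):=P(K(x))$, so that $K_0(Px)=P(K(x))$ for all $x\in C$. If $x+l\in K(x)$ with $l\in L$, then $x+(I-M)^{-1}l\in X$. Hence $X_0:=\fix(K_0)=P(X)$ is compact. The map $K_0$ satisfies (K) and maps bounded sets to bounded sets. Statement 3 says that $K_0$ has a non-empty invariant compact convex set.

\emph{Step 2: 3 implies 1.}
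Let $D\subset C_0$ be such a set, and suppose that $f$ is admissible with $\qep(f,K)=\emptyset$. Apply Theorem \ref{michael} to the map which equals $R$ on $X$ and $K$ elsewhere. We get a continuous selection $s$ of $K$ without fixed points.

For $x\in D+L$, the point $s(x)-MQx$ lies in the bounded set $K(D)$, and $Ps(x)\in D$. So the continuous map
\[
x\mapsto Ps(x)+(I-M)^{-1}\big(Qs(x)-MQx\big)
\]
sends $D+L$ into a bounded subset of itself. By Brouwer's theorem it has a fixed point $x$. Then $Px=Ps(x)$ and $Qx=Qs(x)$, a contradiction.

\emph{Step 3: if 3 fails, one half-space can be reached from every feasible point.}
Assume that 3 fails. Then $C_0$ is unbounded, and so is the graph $G_0$ of $K_0$. The cone $G_0^\infty$ is closed and contains no line, so it is generated by a compact convex set which does not contain the origin. Since $X_0$ is bounded, the map $(u,v)\mapsto v-u$ does not vanish on that set. Separating its image from the origin, we obtain $q$ with $\ip{q}{v-u}>0$ for all non-zero $(u,v)\in G_0^\infty$. Therefore the sets
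\[
Z_\beta:=\{(x,y)\in G_0:~\ip{q}{y-x}\leq\beta\}
\]
are compact.

Choose $\gamma$ such that $|\ip{q}{x}|\leq\gamma-1$ and $|\ip{q}{y}|\leq\gamma-1$ for all $(x,y)\in Z_1$. In particular, $|\ip{q}{x}|\leq\gamma-1$ on $X_0$. Every move of $K_0$ from a point with $\ip{q}{x}>\gamma-1$ increases $\ip{q}{\cdot}$ by more than $1$. So the relatively open set
\[
H:=\{x\in C_0:\ip{q}{x}>\gamma\}
\]
is invariant under $K_0$.

We claim that $H$ can be reached under $K_0$ from each $x\in X_0$. Along any path from $x$ we have $\ip{q}{x_j}\geq-\gamma$, because each move either belongs to $Z_1$ or increases $\ip{q}{\cdot}$. If no such path entered $H$, all their moves would belong to $Z_{2\gamma}$. The set of points reachable from $x$ would then be bounded. By Lemma \ref{reach}, its closure would be an invariant compact convex set, contrary to our assumption.

\emph{Step 4: if 3 fails, so does 2.}
For $x\in C_0$ put
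\[
W(x):=\inf\Big\{\sum_{j\geq0}(\gamma-\ip{q}{x_j})_+:~(x_j)_{j\geq0}\mbox{ is a path of }K_0\mbox{ starting at }x\Big\},
\]
and put $W=+\infty$ outside $C_0$. This function is convex and non-negative, and it is finite on $X_0$ by Step 3. It is lower semi-continuous. Indeed, paths with convergent starting points have a subsequence which converges term by term to a path, and Fatou's lemma applies.

The restriction of $W$ to $X_0$ is also upper semi-continuous. Indeed, a path of finite cost has a term with $\ip{q}{x_j}>\gamma-1$, so it enters $H$, after which nothing more is paid. By the lower semi-continuity of $K_0$, the finite part of the path up to its entry into $H$ can be followed closely from every nearby starting point.

Now $W$ is the supremum of its affine minorants. By compactness, there are finitely many of them whose maximum $\Phi$ satisfies $\Phi>W-1/4$ on $X_0$. For $x\in X_0$, the first term of the sum defining $W(x)$ is at least $1$. So there is $y\in K_0(x)$ with
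\[
\Phi(y)\leq W(y)\leq W(x)-\tfrac34<\Phi(x)-\tfrac12.
\]
Thus every $x\in X$ admits $y\in K(x)$ with $\Phi(Py)<\Phi(Px)-1/2$. Let $\varphi(x):=\Phi_t(Px)+\varepsilon\|x\|^2$, with $\Phi_t$ as in \eqref{soft}. Since $K(X)$ is bounded, we have $\varphi(y)<\varphi(x)$ for all these pairs when $t$ is large and $\varepsilon>0$ is small. Hence $\qep(f_\varphi,K)=\emptyset$.
\end{proof}

It is instructive to compare \eqref{ex1} with the map $K(x)=[2x-1,2x+1]$ on $C=\R$. Here $X=[-1,1]$, condition \eqref{ball} fails, and no non-empty compact set is invariant. Nevertheless every admissible problem has a solution, by Theorem \ref{bounded} with $D=\{0\}$.

This example also shows that irreducibility cannot be removed from Theorem \ref{exact}. The runaway ray $[2,+\infty[$ can be reached from the Slater point $0$, but $0$ cannot be reached from the feasible point $-1$. For linear maps which are not irreducible and have an unbounded feasible set, Theorem \ref{existence} gives a sufficient condition and Proposition \ref{failure} a necessary one. We do not claim a characterisation in that case.

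\section{Applications}\label{applications}
We now state what the three theorems say about the two best known instances of \eqref{QEP}. Assumption (K) remains in force.

\subsection{Quasi-variational inequality}
Let $T:\R^n\tos\R^n$ be upper semi-continuous with non-empty, convex and compact values. We denote by $\qvi(T,K)$ the set of points $x\in K(x)$ for which some $x^*\in T(x)$ satisfies $\ip{x^*}{y-x}\geq0$ for all $y\in K(x)$. Recall that $T$ is \emph{strongly monotone} if, for some $\mu>0$, one has $\ip{x^*-y^*}{x-y}\geq\mu\|x-y\|^2$ whenever $x^*\in T(x)$ and $y^*\in T(y)$.

\begin{theorem}\label{qvi}
Let $K$ be linear and satisfy (K).
\begin{enumerate}
\item If $K$ has no runaway ray, then $\qvi(T,K)\neq\emptyset$ for every strongly monotone $T$ as above.
\item If $K$ is irreducible at $x_0$, then the same conclusion holds if and only if no runaway ray can be reached from $x_0$.
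\end{enumerate}
\end{theorem}
\begin{proof}
The function $f_T(x,y):=\max_{x^*\in T(x)}\ip{x^*}{y-x}$ is upper semi-continuous, convex in $y$ and zero on the diagonal. So it is admissible, and $\qep(f_T,K)=\qvi(T,K)$ by the minimax theorem. For $y^*\in T(y)$ we have
\[
f_T(x,y)\leq\|y^*\|\|x-y\|-\mu\|x-y\|^2.
\]
As $T$ is bounded on bounded sets, (C2) holds. The result follows from Theorems \ref{existence} and \ref{exact}, taking $T=\nabla\varphi$ for the necessity.
\end{proof}

\begin{remark}
In contrast with the contraction approach of \cite{NS}, no relation is required between the speed at which $K$ moves and the constants of $T$.
\end{remark}

\subsection{Generalized Nash equilibrium problem}
Consider $p$ players. Player $\nu$ chooses $x^\nu$ in a closed convex set $C_\nu\subset\R^{n_\nu}$ and has a cost $\theta_\nu:\R^n\to\R$, where $n=\sum_\nu n_\nu$. Given the choices $x^{-\nu}$ of the others, this player is restricted to a set $K_\nu(x^{-\nu})\subset C_\nu$. An \emph{equilibrium} is a point $x$ such that each $x^\nu$ minimises $\theta_\nu(\cdot,x^{-\nu})$ on $K_\nu(x^{-\nu})$. We put
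\[
C:=\prod_\nu C_\nu,\qquad K(x):=\prod_\nu K_\nu(x^{-\nu}).
\]
The game is \emph{convex} if each $\theta_\nu$ is continuous, and convex in $x^\nu$. We call it \emph{coercive} if one of the following holds:
\begin{enumerate}
\item[(i)] at each feasible $x$ of sufficiently large norm, some player $\nu$ has a strategy $y^\nu\in K_\nu(x^{-\nu})$ with $\|y^\nu\|<\|x^\nu\|$ and $\theta_\nu(y^\nu,x^{-\nu})\leq\theta_\nu(x)$;
\item[(ii)] the map $x\mapsto(\nabla_{x^\nu}\theta_\nu(x))_\nu$ exists, and is continuous and strongly monotone on $\R^n$.
\end{enumerate}

\begin{theorem}\label{games}
Assume that $K$ satisfies (K).
\begin{enumerate}
\item If $K$ is linear and has no runaway ray, then every coercive convex game has an equilibrium.
\item Let $K$ be linear and irreducible at $x_0$. Then every coercive convex game has an equilibrium if and only if no runaway ray can be reached from $x_0$.
\item Let $X$ be bounded and let $C$ contain no line. Then every game whose costs are continuous, and quasi-convex in each player's own variable, has an equilibrium if and only if some non-empty compact convex subset of $C$ is invariant.
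\end{enumerate}
When the condition in 2 or 3 fails, there is a game without equilibria in which all players have the same smooth and strongly convex cost.
\end{theorem}
\begin{proof}
The equilibria are the solutions of \eqref{QEP} for the function of Nikaid\^o and Isoda \cite{NI},
\[
f(x,y):=\sum_\nu\big(\theta_\nu(y^\nu,x^{-\nu})-\theta_\nu(x)\big).
\]
For a convex game $f$ is admissible. Under (i) it satisfies (C1), with $\psi=\|\cdot\|$ and $y=(y^\nu,x^{-\nu})$. Under (ii) the equilibria are the solutions of a strongly monotone quasi-variational inequality. So 1, and the sufficiency in 2, follow from Theorems \ref{existence}, \ref{exact} and \ref{qvi}. The sufficiency in 3 is the classical argument: on the invariant set, the best response map satisfies the hypotheses of Kakutani's theorem.

For the necessity, take $\varphi$ with $\qep(f_\varphi,K)=\emptyset$ from Theorem \ref{exact} or Theorem \ref{bounded}, and let $\theta_\nu=\varphi$ for all $\nu$. This game is convex and satisfies (ii). At an equilibrium $x$, the sum of the players' first order conditions would give $\ip{\nabla\varphi(x)}{y-x}\geq0$ for all $y\in K(x)$. Then $x\in\qep(f_\varphi,K)$, a contradiction.
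\end{proof}

For linear constraints with non-empty values, the first part covers both the maps which satisfy \eqref{ball}, as in Theorem 4.2 of \cite{CHS}, and the shared constraints of Rosen \cite{Rosen,CC}. Indeed, suppose that $K_\nu(x^{-\nu})=\{y^\nu:(y^\nu,x^{-\nu})\in X\}$ for all $\nu$, and let $y\in K(x)$. The point $x+(y-x)/p$ is the average of the points $(y^\nu,x^{-\nu})$, so it is feasible. Hence there is no runaway ray.

The theorem also applies outside these two classes. Consider two players with $C_1=C_2=\R$ and
\[
K_1(x^2)=\{y^1:y^1+ax^2\geq\beta_1\},\qquad K_2(x^1)=\{y^2:y^2+ax^1\geq\beta_2\},
\]
where $0<|a|<1$. These constraints are not shared, and \eqref{ball} fails. Let $\bar x$ be the point at which both constraints are active. The path along which both players choose their smallest allowed strategy converges to $\bar x$ from any starting point. So the Slater point $\bar x+(1,1)$ can be reached from everywhere, and we only have to test (R1) and (R2).

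For $\lambda>1$, the pair $(u,\lambda u)$ belongs to $G^\infty$ exactly when $\lambda u^1+au^2\geq0$ and $\lambda u^2+au^1\geq0$. These two linear forms are independent, and
\[
u^1+au^2=\frac{\lambda-a^2}{\lambda^2-a^2}(\lambda u^1+au^2)+\frac{a(\lambda-1)}{\lambda^2-a^2}(\lambda u^2+au^1).
\]
By symmetry, (R1) holds if and only if $a>0$.

In that case (R2) holds too. If $d\in X^\infty$ and $d^1+ad^2=0$, then $(1-a^2)d^1=-a(d^2+ad^1)\leq0$. So $z^1+d^1+az^2\geq\beta_1$ implies $z^1+az^2\geq\beta_1$, and likewise for the second player.

Thus, for $0<a<1$, every coercive convex game with these constraints has an equilibrium. For $-1<a<0$, however weak the coupling, some game with a common smooth and strongly convex cost has none.

\end{document}
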